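# ECO with Round-to-Nearest: Dead Zones and Tight Noise Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Error-Compensating Optimizer (ECO) trains quantized weights without a master copy by feeding rounding errors into the momentum buffer. Under round-to-nearest, its known bound on the squared gradient norm has a noise floor $N^2$ times that of master-weight training, where $N=1/(1-\beta)$ and $\beta$ is the momentum parameter. We determine how much of this factor is real, and find that the answer depends on the number format. On floating-point grids with at least $\log_2N$ mantissa bits, $N^2$ is attained by a two-dimensional quadratic. On uniform grids, the worst-case factor is $\Theta(N)$ for smooth losses and $\Theta(N/\log N)$ for smooth convex losses. For condition number $\kappa$ above an absolute constant, it is $N^{1-\Theta(1/\sqrt\kappa)}/\log N$. All lower bounds start from zero momentum and hold at every iterate. The cause is a dead zone $N$ grid cells wide, which a different deterministic rounding rule removes at no memory cost.

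## 1 Introduction

Low-precision training usually keeps a high-precision copy of the weights, since most updates are too small to move a quantized weight. ECO (Nikdan et al., 2026) discards this copy and stores each rounding error in the momentum buffer. It works best with stochastic rounding, but some devices offer only round-to-nearest (RTN).

For RTN, Nikdan et al. prove a noise floor of $2N^2L^2\delta^2$ as the learning rate vanishes. Here $L$ is the smoothness constant, $\delta$ bounds the norm of one rounding error, and $N=1/(1-\beta)$. With master weights, the same argument gives $2L^2\delta^2$. At $\beta=0.99$ these guarantees are four orders of magnitude apart. Their proof uses only the size of the rounding errors, and their lower bound concerns independent additive noise. It is therefore unclear whether actual rounding can do this much damage, and whether convexity prevents it.

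In this work, we answer both questions. The starting point is that ECO with RTN is a system with hysteresis. A weight moves only when it lags $N/2$ cells behind a hidden full-precision iterate. On a uniform grid, this lag is released one cell at a time. On a floating-point grid, the permitted lag halves when a weight decreases to a power of two, and the surplus is released in a burst.

Our results are summarized below.

| Grid | Losses | Worst-case floor, in units of $L^2\delta^2$ |
|---|---|---|
| Any (Nikdan et al., 2026) | smooth | $O(N^2)$ |
| Floating point | smooth, or only quadratic | $\Theta(N^2)$ |
| Uniform | smooth | $\Theta(N)$ |
| Uniform | smooth convex | $\Theta(N/\log N)$ |
| Uniform | condition number $\kappa\ge\kappa_0$ | $N^{1-\Theta(1/\sqrt\kappa)}/\log N$ |

Thus uniform grids save a factor of $N$, and convexity saves exactly one further logarithm. Even at a constant condition number, the floor can grow polynomially in $N$. The convex upper bound comes from an inequality that couples all time scales of the trajectory. The matching example is a cycle in which each weight moves on a Cantor set of times.

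## 2 Related Work

**Training without Master Weights.** Li et al. (2017) explain why purely quantized training benefits less from small learning rates than training with a full-precision copy. Ozkara et al. (2025) study stochastic rounding for language models. Kim and Yun (2026) propose discrete updates for binary and ternary weights and compare them with ECO experimentally. To our knowledge, the bound of Nikdan et al. (2026) is the best previous guarantee for ECO with RTN, and no lower bound growing with $N$ was known for it.

**Hysteresis and Rounding.** Dead bands and limit cycles caused by rounding are classical in digital filters (Jackson, 1969). Switching thresholds and hysteresis have also been added deliberately to quantized training (Helwegen et al., 2019; Lee et al., 2022). Our analysis uses the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989; Visintin, 1994). Lemma B.1 adapts two ideas from analysis: the Marcinkiewicz integral (Stein, 1970) and hole filling (Widman, 1971).

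**Cycles of Momentum Methods.** Lessard et al. (2016) and Goujaud et al. (2023) construct strongly convex functions on which the heavy-ball method cycles. From the latter we borrow the strategy of prescribing a symmetric cycle and recovering the loss by the interpolation theorem of Taylor et al. (2017). Those cycles need large learning rates. Ours are driven by rounding and exist at arbitrarily small ones.

## 3 Method

We first rewrite ECO so that its dead zone is visible. We then state the upper bounds, the lower bounds, and a rounding rule that avoids them.

### 3.1 Notation and Background

**Notation.** We write $x_t\in\mathbb R^d$ for the quantized weights, $g_t=\nabla f(x_t)$ for the gradient, and $\eta$ for the learning rate. We assume $N=1/(1-\beta)\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. *Time* means $\eta$ times the number of steps.

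**Quantization.** The map $q$ rounds each coordinate to the nearest point of a fixed grid, with ties broken arbitrarily. The uniform grid is $\Delta\mathbb Z$. When the spacing is at most $\Delta$, rounding errors have norm at most $\delta:=\Delta\sqrt d/2$.

**ECO.** Starting from a grid point $x_0$ and $m_0=0$, ECO for gradient descent with momentum performs

$$
\begin{aligned}
\tilde m_{t+1}&=\beta m_t+(1-\beta)g_t, & \tilde x_{t+1}&=x_t-\eta\tilde m_{t+1},\\
x_{t+1}&=q(\tilde x_{t+1}), & m_{t+1}&=\tilde m_{t+1}-\tfrac{1-\beta}{\eta\beta}(\tilde x_{t+1}-x_{t+1}).
\end{aligned}
$$

If $\|\nabla f\|\le G$ and $\eta\le1/(2L)$, Nikdan et al. show that

$$
\frac1T\sum_{t<T}\|g_t\|^2\le\frac{4(f(x_0)-f^*)}{\eta T}+2N^2L^2(\delta+\eta\beta G)^2. \tag{1}
$$

### 3.2 ECO as a Hysteresis System

Let $z_t=x_t-\eta\beta Nm_t$ be the virtual sequence of Nikdan et al.

**Lemma 3.1 (Two-Sequence Form).** *For any rounding rule, $z_0=x_0$ and*

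$$
z_{t+1}=z_t-\eta g_t,\qquad \tilde x_{t+1}=x_t+\frac{z_{t+1}-x_t}{N}.
$$

The first identity is theirs, and the second is the averaging form of momentum (Defazio, 2020). Under RTN, a weight therefore rests until $z$ is $N/2$ cells away. We call this range the *dead zone*.

The width of the dead zone depends on the local spacing. For example, take E4M3 weights, $\beta=0.9$ and a very small learning rate. A weight at $9/8$ moves down only when $z$ reaches $1/2$. The spacing halves below $1$, so the weight then visits $1$, $15/16$, $7/8$ and $13/16$ in four consecutive steps, even if the gradient has changed sign. We call this an *avalanche*.

### 3.3 Convergence Analysis

This subsection treats uniform grids, which have no avalanches. Proofs appear in Appendices A and B.

#### 3.3.1 Assumptions

**Assumption 3.2 (Smoothness).** The function $f$ is $L$-smooth, and $f^*=\inf f$ is finite.

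**Assumption 3.3 (Small Steps).** The grid is $\Delta\mathbb Z$, $\eta\le1/(2L)$, and $\eta\|g_t\|_\infty\le\Delta$ for all $t$.

Under the bounded-gradient hypothesis of (1), the last condition holds for every $\eta\le\Delta/G$. It describes the regime that master weights were introduced to handle.

#### 3.3.2 Shadow Sequence Analysis

Put $h=N\Delta/2$, $w_t=z_t-x_t$ and $v_t=x_{t+1}-x_t$. The virtual sequence can be far from the weights, so we also use a sequence that stays close to them. Let $y_0=x_0$, and let $y_{t+1}$ be the coordinatewise projection of $y_t$ onto $[z_{t+1}-h,z_{t+1}+h]$. This *shadow sequence* is the play operator applied to $z$. Write $u_t=y_{t+1}-y_t$.

**Lemma 3.4 (Dead Zone).** *Under Assumption 3.3, in every coordinate:*

1. *$|w_t|\le h$ and $v_t\in\{0,\pm\Delta\}$. If $v_t=\pm\Delta$, then $\pm w_{t+1}\ge h-\Delta$.*
2. *$|x_t-y_t|\le\Delta$ and $u_t^2\le-\eta g_tu_t$.*

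**Lemma 3.5 (Bounded Speed).** *Under Assumptions 3.2 and 3.3,*

$$
\frac1T\sum_{t<T}\|u_t/\eta\|^2\le\frac{2(f(x_0)-f^*)}{\eta T}+8L^2\delta^2.
$$

In the long run the shadow sequence has speed $O(L\delta)$, whatever the value of $\beta$.

#### 3.3.3 Convergence Theorems

**Theorem 3.6 (Smooth Losses).** *Under Assumptions 3.2 and 3.3,*

$$
\frac1T\sum_{t<T}\|g_t\|^2\le\frac{2N(f(x_0)-f^*)+N^2L\delta^2}{\eta T}+(6N+8)L^2\delta^2.
$$

Compared with (1), the floor is linear in $N$, at the cost of a larger transient term.

For $\kappa\in[1,\infty]$, let $\mathcal F_\kappa$ be the class of $L$-smooth, $(L/\kappa)$-strongly convex functions that attain their minimum. The case $\kappa=\infty$ is plain convexity, with $1/\sqrt\kappa=0$.

**Theorem 3.7 (Convex Losses).** *If $f\in\mathcal F_\kappa$ and Assumption 3.3 holds, then*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\|g_t\|^2\le C\,\frac{N^{1-c/\sqrt\kappa}}{\log N}\,L^2\delta^2,
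$$

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(f(x_t)-f^*\big)\le C\,N^{1-c/\sqrt\kappa}L\delta^2.
$$

**Discussion on the Exponents.** A large gradient can be absorbed by the dead zone only if it reverses before the zone is crossed. A gradient of norm $A$ crosses it in time $N\delta/A$. By Lemma 3.5, reversing the gradient takes time about $A/(L^2\delta)$. Equating the two gives $A^2\asymp NL^2\delta^2$. Under convexity, we show that the gradient must change more slowly on long time scales than on short ones. This yields the additional savings.

### 3.4 Lower Bounds on Worst-Case Behavior

Below, $N_0$ and $\kappa_0$ are absolute constants, $N\ge N_0$, and $L,\Delta>0$ are arbitrary. Every example starts from $m_0=0$ and works for every tie-breaking rule. The constructions are in Appendix C.

**Theorem 3.8 (Smooth Losses).** *On the uniform grid, for every sufficiently small $\eta$, there are $f:\mathbb R^3\to\mathbb R$ with bounded gradient and $x_0$ such that Assumptions 3.2 and 3.3 hold and*

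$$
\|g_t\|^2\ge cNL^2\delta^2\quad\text{for all }t.
$$

**Theorem 3.9 (Convex Losses).** *Let $\kappa\in[\kappa_0,\infty]$. On the uniform grid, for every sufficiently small $\eta$, there are $f\in\mathcal F_\kappa$ in dimension at most $4N$ and $x_0$ such that Assumption 3.3 holds and, for all $t$,*

$$
\|g_t\|^2\ge c\,\frac{N^{1-C/\sqrt\kappa}}{\log N}\,L^2\delta^2,\qquad f(x_t)-f^*\ge c\,N^{1-C/\sqrt\kappa}L\delta^2.
$$

In particular, a condition number of order $\log^2N$ is already as bad as general convexity.

**Theorem 3.10 (Floating-Point Grids).** *Consider a binary floating-point grid with at least $\log_2N$ mantissa bits, and a power of two with spacing $\Delta$ above it and $\Delta/2$ below it. There are an $L$-smooth quadratic on $\mathbb R^2$ with condition number $3$ and a point $x_0$ such that, for every $\eta\le1/(N^2L)$, all rounding errors have norm at most $\delta$ and*

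$$
\|g_t\|^2\ge cN^2L^2\delta^2\quad\text{for all }t.
$$

Hence (1) is tight on floating-point grids. In this example, an avalanche in either weight prepares the next avalanche in the other.

### 3.5 Removing the Dead Zone

These lower bounds do not apply to all deterministic rounding. The point $z_{t+1}=x_t-\eta N\tilde m_{t+1}$ is available during the update. Of the two grid points enclosing each coordinate of $\tilde x_{t+1}$, we may therefore select the one *closer to $z_{t+1}$*, keeping the injection rule unchanged.

**Proposition 3.11 (Rounding toward the Virtual Iterate).** *Suppose Assumption 3.2 holds, all grid gaps are at most $\Delta$, $\eta\le1/(2L)$, and $\eta\|g_t\|_\infty\le\Delta/(2N)$ for all $t$. With this rule,*

$$
\frac1T\sum_{t<T}\|g_t\|^2\le\frac{4(f(x_0)-f^*)}{\eta T}+2L^2\delta^2.
$$

At such learning rates, the buffer simply plays the role of the master copy.

## 4 Conclusion

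Round-to-nearest gives ECO a dead zone whose width is the momentum horizon $N$. In the worst case this costs a factor $N^2$ on floating-point grids and $N$ on uniform grids, where convexity reduces it to $N/\log N$. An analysis based only on the size of rounding errors cannot distinguish these formats.

**Limitations.** We treat exact gradients, a constant learning rate and a fixed quantization scale, and we do not analyze Adam. For finite $\kappa$, the constants in the two exponents do not match. The uniform-grid examples depend on $\eta$, and the convex ones have dimension growing with $N$. The sharp floor for quadratics on uniform grids remains open. Theorem 3.10 is asymptotic in $N$ and does not give a numerical prediction for FP8.

## A Exact Dynamics

### A.1 Proof of Lemma 3.1

The injection rule and the identity $1+\beta N=N$ give

$$
z_{t+1}=\tilde x_{t+1}-\eta\beta N\tilde m_{t+1}=x_t-\eta N\tilde m_{t+1}.
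$$

Expanding $\tilde m_{t+1}$ proves the first claim. Solving for $\eta\tilde m_{t+1}$ proves the second. ∎

### A.2 Proof of Lemma 3.4

Take $\Delta=1$, so $h\ge1$, and argue by induction. The quantity $s=z_{t+1}-x_t$ satisfies $|s|\le h+1<3h$. Hence $v_t\in\{0,\pm1\}$ by Lemma 3.1. If $v_t=0$, then $|s|\le h$. If $v_t=1$, then $s\ge h$ and $w_{t+1}=s-1\in[h-1,h]$. The case $v_t=-1$ is symmetric.

Let $\Pi$ be the projection onto $[z_{t+1}-h,z_{t+1}+h]$, an interval containing $x_{t+1}$. If $v_t=0$, then $|x_{t+1}-y_{t+1}|=|\Pi x_t-\Pi y_t|\le1$. If $v_t=1$, then

$$
x_t\le z_{t+1}-h\le y_{t+1}\le\Pi(x_t+1)=x_{t+1},
$$

and $v_t=-1$ is again symmetric. Finally, the interval contained $y_t$ before it was shifted by $-\eta g_t$. So $u_t$ lies between $0$ and $-\eta g_t$. ∎

## B Convergence Proofs

In B.1–B.3 we rescale so that $L=\Delta=1$. Then $h=N/2$, $d=4\delta^2$ and $\eta\le1/2$. Put $\Phi=(f(x_0)-f^*)/(\eta T)$ and $\tilde g_t=\nabla f(y_t)$. Lemma 3.4 gives $\|\tilde g_t-g_t\|\le\sqrt d$.

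### B.1 Proof of Lemma 3.5

By smoothness and Lemma 3.4,

$$
f(y_{t+1})-f(y_t)\le-\frac{\|u_t\|^2}{\eta}+\sqrt d\,\|u_t\|+\frac{\|u_t\|^2}{2}\le-\frac{\|u_t\|^2}{2\eta}+\eta d.
$$

Summing gives $A^2:=\frac1T\sum_{t<T}\|u_t/\eta\|^2\le2\Phi+2d$. ∎

### B.2 Proof of Theorem 3.6

Let $p_t=z_t-y_t$ and $V_t=f(y_t)+\langle\tilde g_t,p_t\rangle$. We have $\|p_t\|\le h\sqrt d$, $V_0=f(x_0)$, and $V_T\ge f(z_T)-\frac12\|p_T\|^2\ge f^*-\frac12h^2d$. Since $p_{t+1}-p_t=-\eta g_t-u_t$,

$$
\begin{aligned}
V_{t+1}-V_t&=f(y_{t+1})-f(y_t)+\langle\tilde g_t,p_{t+1}-p_t\rangle+\langle\tilde g_{t+1}-\tilde g_t,p_{t+1}\rangle\\
&\le-\eta\langle\tilde g_t,g_t\rangle+\tfrac12\|u_t\|^2+h\sqrt d\,\|u_t\|.
\end{aligned}
$$

Also $\|g_t\|^2\le2\langle\tilde g_t,g_t\rangle+d$. Therefore

$$
\frac1T\sum_{t<T}\|g_t\|^2\le d+2\Phi+\frac{h^2d}{\eta T}+\eta A^2+2h\sqrt d\,A.
$$

By B.1, $\eta A^2\le d+\Phi$ and $2\sqrt d\,A\le2d+A^2/2\le3d+\Phi$. The right side is thus at most $(3+h)\Phi+h^2d/(\eta T)+(2+3h)d$, and $3+h\le2N$. ∎

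### B.3 Proof of Theorem 3.7

We use the maximal ergodic inequality (Krengel, 1985, Chapter 1): every stationary real sequence $(Y_j)$ satisfies

$$
\Big\|\sup_{k\ge1}\frac1k\sum_{0\le j<k}|Y_j|\Big\|_{L^2}\le2\|Y_0\|_{L^2}.
$$

In the stationary estimates below, $\|\cdot\|_2$ denotes this $L^2$ norm.

**Passing to a stationary process.** Choose horizons $T$ along which the average in question tends to its limsup. View the bounded sequence $(g_t,v_t,u_t,w_t)$ in a uniformly random coordinate, from a uniformly random origin in $[0,T)$. By compactness, a subsequence of these laws converges to the law of a stationary scalar process indexed by $\mathbb Z$.

We keep the same letters for this process and define $x$ by $x_0=0$ and $x_{t+1}-x_t=v_t$. The following closed conditions survive in the limit: part 1 of Lemma 3.4, and

$$
w_{t+1}=w_t-\eta g_t-v_t,\qquad |x_b-x_a|\le2+\sum_{a\le t<b}|u_t|. \tag{2}
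$$

Lemma 3.5 gives $\|u_0\|_2\le\sqrt2\,\eta$. Cocoercivity and strong monotonicity of $\nabla f$ give, for each $t$,

$$
2\,\mathbb E[(g_t-g_0)x_t]\ge\|g_t-g_0\|_2^2+\kappa^{-1}\|x_t\|_2^2. \tag{3}
$$

Let $r_n=2^n\lceil1/\eta\rceil$, so that $2^n\le\eta r_n\le2^{n+1}$. Define the speeds at scale $n$ by

$$
a_n=2^{-n}\max_{0\le t\le r_n}\|x_t\|_2,\qquad b_n=2^{-n}\max_{0\le t\le r_n}\|g_t-g_0\|_2.
$$

Both are nonincreasing, by stationarity and the triangle inequality. Smoothness and (2) give $b_n\le a_n\le5$.

**Lemma B.1 (Coupling of Scales).** *For every $n\ge0$,*

$$
\sum_{m\ge n}\big(b_m^2+\kappa^{-1}a_m^2\big)\le C\,a_n(b_n+2^{-n}).
$$

*Proof.* For $Y\in\{x,g\}$ put $\omega(t)=\|Y_t-Y_0\|_2$ and

$$
O_m(Y)=\frac1{2^mr_m}\sum_{|t|\le r_m}|Y_t-Y_0|,\qquad \mathcal MY=\sup_{m\ge n}O_m(Y).
$$

*Step 1: maximal functions.* Write $t=j+kr_n$ with $0\le j<r_n$, and let $M_j=\sup_{k\ne0}|Y_{j+kr_n}-Y_j|/|k|$. The terms of $O_m$ have $|k|\le2^{m-n}$, so

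$$
\mathcal MY\le\frac3{2^nr_n}\sum_{0\le j<r_n}\big(|Y_j-Y_0|+M_j\big).
$$

The maximal inequality, applied in both time directions, gives $\|M_j\|_2\le4\omega(r_n)$. Hence $\|\mathcal Mx\|_2\le15a_n$ and $\|\mathcal Mg\|_2\le15b_n$. Likewise, $u^*=\sup_{R\ge0}(2R+1)^{-1}\sum_{|t|\le R}|u_t|$ satisfies $\|u^*\|_2\le C\eta$.

*Step 2: convexity.* For $0\le t\le r$, average $\omega(t)\le\omega(s)+\omega(|t-s|)$ over $s=0,\dots,r$. This gives $\omega(t)^2\le\frac9r\sum_{s=1}^r\omega(s)^2$. By stationarity, $\mathbb E[(g_t-g_0)x_t]=-\mathbb E[g_0(x_t+x_{-t})]$. Together with (3), these yield

$$
b_m^2+\kappa^{-1}a_m^2\le18\,\mathbb E\big[|g_0|\,2^{-m}O_m(x)\big]. \tag{4}
$$

*Step 3: the gradient is small near a move.* Fix a sample path, and let $k\ge n$ be the least index with $O_k(x)\ne0$. Paths with no such index contribute nothing to (4). Then

$$
\sum_{m\ge n}2^{-m}O_m(x)\le2^{1-k}\mathcal Mx. \tag{5}
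$$

Put $r=r_k$. The weight moves within $[-r,r]$, so $|w_\tau|\ge h-1$ for some $|\tau|\le r$. By symmetry suppose $w_\tau\ge h-1$. Then $w_{\tau\pm r}-w_\tau\le1$. By (2), both

$$
-\eta\sum_{\tau\le t<\tau+r}g_t\qquad\text{and}\qquad\eta\sum_{\tau-r\le t<\tau}g_t
$$

are at most $3+5ru^*$. Replacing each $g_t$ by $g_0$ gives

$$
\eta r|g_0|\le3+5ru^*+\eta\sum_{|t|\le2r}|g_t-g_0|.
$$

Since $\eta r\ge1$, it follows that $2^{-k}|g_0|\le4\mathcal Mg+2^{-n}(3+5u^*/\eta)$. Sum (4) over $m\ge n$, insert (5) and this bound, and apply Cauchy–Schwarz with Step 1. ∎

**Decay across scales.** Put $e_n=b_n^2+\kappa^{-1}a_n^2+4^{-n}$ and $S_n=\sum_{m\ge n}e_m$. Since $a_n\le\min\{5,\sqrt{\kappa e_n}\}$, Lemma B.1 gives $S_0\le C$ and

$$
S_n-S_{n+1}=e_n\ge c\max\{S_n^2,\ S_n/\sqrt\kappa\}.
$$

The first term implies $1/S_{n+1}\ge1/S_n+c$, so $S_n\le C/n$. The second then implies $S_{2n}\le Cn^{-1}e^{-cn/\sqrt\kappa}$. Since $e_n$ is nonincreasing, $ne_{3n}\le S_{2n}$. After adjusting constants, for $n\ge1$,

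$$
b_n\le\frac Cn\,e^{-cn/\sqrt\kappa},\qquad a_n\le Ce^{-cn/\sqrt\kappa}. \tag{6}
$$

For the bound on $a_n$, use $a_n\le5$ when $n\le\sqrt\kappa$, and $a_n\le\sqrt{\kappa e_n}$ otherwise.

**Gradient bound.** By (2), $\eta\sum_{0\le t<r_n}g_t=w_0-w_{r_n}-x_{r_n}$. Hence

$$
\|g_0\|_2\le2^nb_n+2^{-n}N+5.
$$

Set $B=N^{-c/\sqrt\kappa}/\log N$ with $c$ small. By (6), $b_n\le CB$ whenever $2^n\ge\sqrt N$. Choosing such an $n$ with $2^n\asymp\sqrt{N/B}$ gives $\|g_0\|_2^2\le CNB$. Multiplying by $d$ proves the first claim.

**Loss bound.** Return to the original trajectory. For a minimizer $x^\star$, let $P_t=\frac12\|z_t-x^\star\|^2-\frac12\|w_t\|^2\ge-\frac12h^2d$. Expanding and using convexity,

$$
P_{t+1}-P_t=-\eta\langle g_t,x_t-x^\star\rangle+\langle w_{t+1},v_t\rangle+\tfrac12\|v_t\|^2\le-\eta(f(x_t)-f^*)+N\|v_t\|_1.
$$

So the limiting average excess loss is at most $Nd\,\mathbb E|v_0|/\eta$, with the expectation taken in the stationary process.

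Let sums run over $0\le t<r_n$, and put $R=\eta\sum|g_t|$. Each reversal of the direction of motion uses at least $h$ of $R$. If there is no reversal, then $\sum|v_t|=|x_{r_n}|$. Otherwise $R\ge h$, there are at most $2R/h$ monotone runs, and (2) applies to each. In both cases,

$$
\sum|v_t|\le|x_{r_n}|+\frac Rh\Big(4+\sum|u_t|\Big).
$$

Take expectations, and use Cauchy–Schwarz with $\|g_0\|_2\le C\sqrt N$. This gives $\mathbb E|v_0|/\eta\le a_n+C2^n/\sqrt N$. Choosing $2^n\asymp N^{1/4}$ and applying (6) proves the second claim. ∎

### B.4 Proof of Proposition 3.11

We show by induction that $|z_t-x_t|\le\Delta/2$ in each coordinate. If $z_{t+1}$ lies between the two candidates, this is immediate. Otherwise the selected point lies between $\tilde x_{t+1}$ and $z_{t+1}$, so

$$
|z_{t+1}-x_{t+1}|\le\beta|z_{t+1}-x_t|\le(1-\tfrac1N)(1+\tfrac1N)\tfrac\Delta2.
$$

Thus $\|\nabla f(z_t)-g_t\|\le L\delta$. As in the descent lemma of Nikdan et al., smoothness now gives $f(z_{t+1})\le f(z_t)-\frac\eta4\|g_t\|^2+\frac\eta2L^2\delta^2$. Summing completes the proof. ∎

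## C Formal Analysis of the Lower Bounds

Replacing $(f,\eta)$ by $(af,\eta/a)$ does not change the weights. For Theorems 3.8 and 3.9, it therefore suffices to take $\Delta=1$ and build an $L_0$-smooth example for every large integer $1/\eta$, with $L_0$ an absolute constant. Indeed, given $L$ and a small $\eta$, use the example for the integer $M=\lceil L_0/(\eta L)\rceil$ and multiply it by $1/(M\eta)\in[L/(2L_0),L/L_0]$. The gradients along our trajectories are bounded in terms of $N$, so Assumption 3.3 holds for large $M$.

### C.1 Proof of Theorem 3.8

Let $A=c\sqrt h\ge1$ and $B\in[2A,2A+1]$. Define

$$
f(a,b_1,b_2)=\phi(a)+A^2\Big(\sin\frac{b_1}A\cos\frac aA+\sin\frac{b_2}A\sin\frac aA\Big),
$$

where $\phi'(a)=-\cos2\pi a-\min\{B,(B-a)_+\}$. This function is bounded below, has bounded gradient, and is $L_0$-smooth. At $(k,0,0)$ with $k\ge0$ an integer,

$$
\nabla f=\big(-1-(B-k)_+,\ A\cos(k/A),\ A\sin(k/A)\big),
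$$

which has norm at least $A$. Start at the origin. It suffices to show that $b_1$ and $b_2$ never move.

Until they do, $a$ climbs through the integers. For all but countably many $B$ it meets no tie, and we fix such a $B$. It spends time at most $h/(2A)+\eta$ at $0$, and time at most $2$ at each later integer. It arrives at each $k\ge B+1$ with residual $w\in(h-1,h-1+\eta)$, so it spends time exactly $1$ there.

The residuals of $b_1$ and $b_2$ are the real and imaginary parts of $-\eta A\sum_{s<t}e^{ia_s/A}$. Partial sums of $e^{ik/A}$ over consecutive integers are $O(A)$. The modulus is therefore at most $h/2+CA^2$, which is less than $h$ for small $c$. ∎

### C.2 Proof of Theorem 3.9

We use the following form of Taylor et al. (2017, Theorem 4). Finite data $(X_a,\Gamma_a,f_a)$ are points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if, for all $a,b$,

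$$
D(a,b):=f_a-f_b-\langle\Gamma_b,X_a-X_b\rangle\ge\frac{\frac1L\|\Gamma\|^2+\mu\|X\|^2-\frac{2\mu}L\langle\Gamma,X\rangle}{2(1-\mu/L)},
$$

where $X=X_a-X_b$ and $\Gamma=\Gamma_a-\Gamma_b$. In particular, for $c_1,\epsilon\in(0,1]$, the condition

$$
D(a,b)\ge c_1Q(a,b),\qquad Q(a,b):=\|\Gamma_a-\Gamma_b\|^2+\epsilon^2\|X_a-X_b\|^2, \tag{7}
$$

suffices for $L_0=2/c_1$ and $\mu_0=c_1\epsilon^2/2$. We fix $\epsilon\in[1/\log N,1]$ and construct a trajectory satisfying (7) with an absolute constant $c_1$.

#### C.2.1 A scalar pattern

Set $\ell_0=1$ and

$$
\epsilon_k=\max\{\epsilon,2^{-k/3}\},\quad J_k=1+\lceil\epsilon_k\ell_k\rceil,\quad \ell_{k+1}=2\ell_k+J_k-1,\quad \rho_k=2^k/\ell_k.
$$

Let $F_0=\{0\}$ and $F_{k+1}=F_k\cup(F_k+\ell_k-1+J_k)$. Then $F_n\subset[0,\ell_n-1]$ is a symmetric set of $2^n$ integers. For $k<n$, it has $2^{n-k-1}$ gaps *of level $k$*, each of length $J_k$. The definitions give

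$$
2\le\frac{\ell_{k+1}}{\ell_k}\le3,\quad \epsilon_k^3\ell_k\ge1,\quad \epsilon_k\ell_k\le J_k\le\min\{3\epsilon_k,2\}\ell_k,\quad 1+\frac{\epsilon_k}2\le\frac{\rho_k}{\rho_{k+1}}\le1+\epsilon_k.
$$

The last relation implies

$$
\sum_{j\ge k}\epsilon_j\rho_j\le3\rho_k,\qquad \rho_k\gtrsim e^{-\epsilon k}. \tag{8}
$$

Let $\alpha_k=K\epsilon_k\rho_k$, with an absolute constant $K\ge1$ chosen below. Consecutive values of $\alpha_k\ell_k^2$ have ratio in $[3,6]$. Let $n$ be the largest index with $9\alpha_n\ell_n^2\le h$. Then $h\asymp\alpha_n\ell_n^2$ and $\ell_n\le3^n\le h$, so $n\le\log N$.

Fix $H\in(h,h+\frac12)$ and put $P=2\ell_n-1$. Define a function $s$ on $[0,P]$ as follows.

- On a gap $[i,i+J_k]$ of level $k$, let $s(i+t)=H-\alpha_kJ_k^2\sin^2(\pi t/J_k)$. These values lie in $[0,H]$.
- On the *reversal* $[\ell_n-1,P]$, let $s(\ell_n-1+t)=H\cos(\pi t/\ell_n)$.

Let $v_j=\mathbf 1\{j\in F_n\}$ for $0\le j<P$. Extend both by $s(t+P)=-s(t)$ and $v_{j+P}=-v_j$. Then $s$ is continuously differentiable. Writing $s_j=s(j)$, we have $s_j=Hv_j$ when $v_j\ne0$, and $|s_j|<H$ otherwise. Define

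$$
\xi_0=0,\quad \xi_{j+1}=\xi_j+v_j,\quad \zeta_{j+1}=\xi_j+s_j,\quad \gamma_j=\zeta_j-\zeta_{j+1}=s_{j-1}-s_j-v_{j-1}.
$$

These sequences have period $d=2P$. They will be the weight, virtual weight and gradient of one coordinate. Unrestricted sums and integrals below run over one period.

**Lemma C.1 (Convexity of the Pattern).** *For a suitable absolute $K$ and every integer $\tau$,*

$$
B(\tau):=\sum_j\gamma_j(\xi_j-\xi_{j+\tau})\gtrsim\sum_j\big[(\gamma_{j+\tau}-\gamma_j)^2+\epsilon^2(\xi_{j+\tau}-\xi_j)^2\big].
$$

*Proof.* By periodicity, assume $1\le\sigma:=|\tau|\le P$. Let $k$ be the least index below $n$ with $J_k\ge2\sigma$, or $k=n$ if there is none. Let $m\le n$ be the largest index with $\ell_m-1\le\sigma/2$. Then

$$
\ell_m\le\sigma\le6\ell_m,\qquad m\le k,\qquad \sigma\ge\epsilon_k\ell_k/6,\qquad \rho_k\sigma\le6\cdot2^m.
$$

Consequently, $\Lambda:=2^{n+m}\epsilon_k^2\sigma$ satisfies

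$$
\Lambda\gtrsim2^{n+m},\qquad \Lambda\gtrsim2^n\epsilon_k^2\rho_k\sigma^2\gtrsim2^{n+k}\epsilon_k^4\ell_k. \tag{9}
$$

*Weight increments.* The $2^{n+1}$ moves in a period form translates of $F_m$ lying in disjoint intervals of $\ell_m$ integers. Hence $|\xi_{j+\tau}-\xi_j|\le8\cdot2^m$. Also $\sum_j|\xi_{j+\tau}-\xi_j|\le2^{n+1}\sigma$. Thus $\epsilon^2\sum_j(\xi_{j+\tau}-\xi_j)^2\lesssim\Lambda$.

*Lower bound on $B$.* Summation by parts gives

$$
B(\tau)=\sum_jv_j(s_j-s_{j-\tau})+\sum_jv_j(\xi_j-\xi_{j-\tau}).
$$

By (9), the second sum is at least $-C\Lambda$, with $C$ independent of $K$. Every term of the first sum is nonnegative. To bound that sum we may assume $\tau>0$, since $s$ and $v$ are symmetric about $(\ell_n-1)/2$.

Suppose $k<n$. Each level-$k$ gap of $F_n$ is followed immediately by a translate of $F_m$. For $j$ in that translate, $j-\tau$ lies in the gap, at distance between $\sigma/2$ and $J_k/2$ from its right end. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we get $s_j-s_{j-\tau}\ge\alpha_k\sigma^2$.

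Suppose $k=n$. For $j\in F_m$, we have $j-\tau=-t$ with $\sigma/2\le t\le P$. If $t\le\ell_n$, then $H-s(-t)\ge2H(t/\ell_n)^2$. Otherwise $s(-t)\le0$. In both cases $s_j-s_{j-\tau}\ge\alpha_n\sigma^2$.

The first sum is therefore at least $2^{n-k-1}2^m\alpha_k\sigma^2\ge K\Lambda/12$. Fix $K$ so large that $B(\tau)\ge\Lambda$.

*Gradient increments.* Write $s'=\varphi+\psi$, where $\varphi$ is the restriction of $s'$ to gaps of level below $k$. Both parts are Lipschitz, because $s'$ vanishes at the ends of every gap. On a level-$j$ gap, $|s''|\lesssim\alpha_j$ and $|s'|\lesssim\alpha_jJ_j$. On a reversal, $|s''|\lesssim\alpha_n$. Hence

$$
\int\varphi^2\lesssim\sum_{j<k}2^{n-j}\alpha_j^2J_j^3\lesssim2^n\sum_{j<k}2^j\epsilon_j^5\ell_j\lesssim2^{n+k}\epsilon_k^5\ell_k,
$$

since consecutive terms of the last sum have ratio at least $2^{1/3}$. By (8),

$$
\int(\psi')^2\lesssim\sum_{k\le j<n}2^{n-j}\alpha_j^2J_j+\alpha_n^2\ell_n\lesssim2^n\Big(\sum_{j\ge k}\epsilon_j^3\rho_j+\epsilon_n^2\rho_n\Big)\lesssim2^n\epsilon_k^2\rho_k.
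$$

Finally, $\gamma_j=-\int_{j-1}^js'-v_{j-1}$. Cauchy–Schwarz and (9) give

$$
\sum_j(\gamma_{j+\tau}-\gamma_j)^2\lesssim2^n+\int\varphi^2+\sigma^2\int(\psi')^2\lesssim\Lambda.\qquad∎
$$

#### C.2.2 The cycle

Let $X_j=(\xi_{j+i})_{0\le i<d}$, and define $Z_j$ and $\Gamma_j$ from $\zeta$ and $\gamma$ in the same way. Assign the value $f_j=0$. Since $D(j+\tau,j)=B(\tau)$, Lemma C.1 gives (7) for these points.

Add the point $X_\star=\frac1d\sum_jX_j$, with $\Gamma_\star=0$ and $f_\star=-\frac12\sum_j\gamma_j\xi_j$. Because $\sum_j\gamma_j=0$, both $D(j,\star)$ and $D(\star,j)$ equal $-f_\star$, which is half the mean of $B(\tau)$. By Jensen's inequality, (7) continues to hold after halving $c_1$. The new point will be the minimizer.

**Size of the cycle.** On the middle third of a reversal, $|\gamma_j|\gtrsim H/\ell_n$. Summation by parts gives $\sum_j\gamma_j\xi_j=\sum_jv_j(s_j+\xi_j)=(H-\frac12)2^{n+1}$. Therefore

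$$
\|\Gamma_j\|^2\gtrsim dH^2/\ell_n^2\gtrsim dN\epsilon\rho_n,\qquad f_j-f_\star\gtrsim dN\rho_n. \tag{10}
$$

**ECO follows the cycle.** Suppose $(x,z)=(X_j,Z_j)$, and consider a coordinate with pattern index $l$. During the next $1/\eta$ steps, its virtual weight minus $\xi_l$ moves in equal increments from $s_{l-1}-v_{l-1}$ to $s_l$. In the limit $H\downarrow h$, all these values lie strictly inside $(-h,h)$, except the last one when $v_l\ne0$. There are finitely many values, so the same holds for $H$ close enough to $h$. Fix such an $H$. The exceptional value $\pm H$ triggers exactly the move $v_l$. Thus ECO reaches $(X_{j+1},Z_{j+1})$, with no ties and no earlier moves.

#### C.2.3 Reaching the cycle from zero momentum

We add $d$ identical auxiliary coordinates. While they approach zero, the main weights rest at $X_0$ and their residuals are loaded.

Let $1\le\lambda\le h$ and $U=\lceil h^3\rceil$. Constants in the following estimates do not depend on $\lambda$. Run scalar ECO on $\frac\lambda2a^2$ from $a=-U$, with $\eta\lambda U\le\frac12$. For all but countably many $\lambda$ there are no ties. The weight climbs to $0$ and stays there. Let $\theta_u$ be the time it spends at $-u$. Lemma 3.4 gives

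$$
\lambda u\theta_u\le2\ \ (u<U),\qquad \lambda U\theta_U\le h+1,\qquad \Sigma:=\sum_{u=1}^U\lambda u\theta_u\ge U.
$$

Let $Z(\cdot)$ be the linear interpolation of $(Z_j)$. For $0\le u\le U$, put

$$
t_u=\sum_{i\le u}\theta_i,\qquad \psi_u=1-\frac1\Sigma\sum_{i\le u}\lambda i\theta_i,\qquad Y_u=Z(-t_u)-X_0.
$$

For $u\ge1$, define $\Gamma'_u=(\psi_uY_u-\psi_{u-1}Y_{u-1})/\theta_u$. Pad the old data with zeros, and add the new data

$$
\Big((X_0,-u\mathbf 1),\ (\Gamma'_u,-\lambda u\mathbf 1),\ \tfrac\lambda2du^2\Big),\qquad 1\le u\le U.
$$

**ECO follows the new data.** We first claim that $\|Y_u\|_\infty<h$. Since $t_U\lesssim\log N$ and $\ell_n\gtrsim\sqrt N$, it suffices to show $|\zeta_l-\xi_{l'}|<h$ for $l\le l'\le l+\ell_n/2$. If no move occurs in $[l,l')$, this was shown in C.2.2. Otherwise all those moves have one sign, say positive. Then $s_{l-1}\ge0$, and

$$
-h<-2^n\le s_{l-1}-(\xi_{l'}-\xi_{l-1})=\zeta_l-\xi_{l'}\le\zeta_l-\xi_l<h.
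$$

Start ECO at $(X_0,-U\mathbf 1)$. While the auxiliary weights equal $-u$, the main residual moves linearly from $\psi_uY_u$ to $\psi_{u-1}Y_{u-1}$. It starts at $\psi_UY_U=0$, stays inside the dead zone, and ends at $Z_0-X_0$. The trajectory then enters the cycle.

**Estimates on the new gradients.** Adding (7) for $(j,j')$ and $(j',j)$ gives

$$
\|\Gamma_j-\Gamma_{j'}\|\lesssim\|X_j-X_{j'}\|\le\sqrt d\,|j-j'|,\qquad D(j,j')\lesssim d\,|j-j'|^2. \tag{11}
$$

The vector $\bar\Gamma_u=(Y_u-Y_{u-1})/\theta_u$ is a convex combination of the $\Gamma_j$ with $-t_u-1\le j\le-t_{u-1}$. Since every $\theta_i\le2$, these indices satisfy $|j|\le3u$, and $\|\bar\Gamma_{u+1}-\bar\Gamma_u\|\lesssim\sqrt d$. We have

$$
\Gamma'_u=\psi_{u-1}\bar\Gamma_u-\frac{\lambda u}\Sigma Y_u.
$$

Using $\|\bar\Gamma_u\|_\infty\le5h$ and $1-\psi_{u-1}\le2u/U$, we obtain

$$
\|\Gamma'_u-\bar\Gamma_u\|_\infty\le11u/h\le\epsilon u. \tag{12}
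$$

Moreover, for $1\le u<U$,

$$
\Gamma'_{u+1}-\Gamma'_u=\psi_u(\bar\Gamma_{u+1}-\bar\Gamma_u)-\frac{\lambda u\theta_u\bar\Gamma_u+\lambda Y_u+\lambda(u+1)\theta_{u+1}\bar\Gamma_{u+1}}\Sigma.
$$

The fraction has entries $O(1)$. With $\Gamma'_0:=\Gamma_0$, and using (11) and (12) for the first increment, we conclude that

$$
\|\Gamma'_u-\Gamma'_{u'}\|\lesssim\sqrt d\,|u-u'|. \tag{13}
$$

**Checking (7).** Write $[u]$ for a new index. Between new points, $D([u],[u'])=\frac\lambda2d(u-u')^2$, while (13) gives $Q([u],[u'])\lesssim\lambda^2d(u-u')^2$. For an old index $a$, (13) gives $Q(a,[u])\lesssim Q(a,0)+\lambda^2du^2$, and

$$
D([u],a)=D(0,a)+\tfrac\lambda2du^2,\qquad D(a,[u])=f_a-\langle\Gamma'_u,X_a-X_0\rangle+\tfrac\lambda2du^2.
$$

Only the last quantity needs further work. For $|j|\le3u$, (7) and (11) give

$$
f_a-\langle\Gamma_j,X_a-X_0\rangle=D(a,j)-D(0,j)\ge\tfrac{c_1}2Q(a,0)-Cdu^2.
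$$

By averaging, the same holds with $\bar\Gamma_u$ in place of $\Gamma_j$. By (12), passing to $\Gamma'_u$ costs at most

$$
\sqrt d\,u\,\epsilon\|X_a-X_0\|\le\tfrac{c_1}4Q(a,0)+Cdu^2.
$$

Choose $\lambda\in[\lambda_0,\lambda_0+1]$ outside the countable exceptional set, with $\lambda_0$ a large absolute constant. Then $D(a,[u])\ge\frac{c_1}4Q(a,0)+du^2$. All pairs therefore satisfy (7), with a smaller absolute constant $c_1$.

**Choice of $\epsilon$.** Interpolation now gives a loss in dimension $2d\le8\ell_n\le4N$. The bounds (10) extend to the new points: their values are nonnegative, and $\|\Gamma_0\|\le\|\Gamma'_u\|+C\sqrt d\,u$ by (13).

After the rescaling at the start of this appendix, the loss is $L$-smooth and $(c_1^2\epsilon^2L/8)$-strongly convex. Take $\kappa_0=9/c_1^2$ and

$$
\epsilon=\max\Big\{\frac1{\log N},\ \frac3{c_1\sqrt\kappa}\Big\}.
$$

Then $f\in\mathcal F_\kappa$. By (8) and $n\le\log N$, we have $\rho_n\gtrsim N^{-C/\sqrt\kappa}$. Substituting in (10) proves the theorem. ∎

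### C.3 Proof of Theorem 3.10

Place the origin of each coordinate at the given power of two, and take $N\Delta/4$ as the unit of length. On $[-2,2]$, the spacing is then $4/N$ to the right of $0$ and $2/N$ to the left. Normalize $L=3/2$, and let

$$
f(x)=\tfrac12(x_1^2+x_1x_2+x_2^2)+b(x_1+x_2),
$$

where $b>0$ is a small absolute constant. In this proof, subscripts $1,2$ denote coordinates. The minimizer is $x^\star=-\frac{2b}3(1,1)$.

Let $\chi(z)$ equal $z-1$ for $z\le1$, $0$ for $1\le z\le2$, and $z-2$ for $z\ge2$. Put $I(z)=[\chi(z),z+2]$. By Lemma 3.1, up to ties, a weight $x$ moves

- up when $x<\chi(z)$;
- down when $x>\max\{0,z+2\}$;
- down when $z+1<x\le0$, which we call a *fall*.

The virtual weight changes by $O(N^{-2})$ per step, which is less than a cell. By induction, $x\in I(z)$ after every step, and every move is by one cell.

**The limit system.** Consider $\dot z=-\nabla f(y)$, where each $y_i$ rests inside $I(z_i)$ and is dragged by its endpoints. Projection onto an interval is the median of the point and the endpoints. The map from $(y(0),z)$ to $y$ is therefore $1$-Lipschitz in the supremum norm (see Visintin, 1994, Chapter III).

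Until a fall occurs, the argument of A.2 keeps each weight within $4/N$ of the point dragged by its own virtual weight. By Grönwall's inequality, ECO started within $O(1/N)$ of a limit trajectory stays within $O(1/N)$ of it on bounded time intervals, until the first fall. Write $g=\nabla f(y)$.

**Descent.** Suppose

$$
y_1>0,\qquad z_1=y_1-2,\qquad z_2=y_2+1,\qquad g_1>0>g_2. \tag{14}
$$

Both weights are dragged, so $y$ follows the gradient flow. The signs of $g$ persist, because $\dot g_1=-g_1-g_2/2$ and $\dot g_2=-g_2-g_1/2$. While $y_1\ge0$, the inequality $g_2<0$ forces $y_2<-b$. Since $x_1^\star<0$, the first weight crosses $0$ in finite time and with nonzero speed. At that moment, the signs of $g$ give $y_2\in(-2b,-b)$.

**Avalanche.** When the actual weight $x_1$ steps from $4/N$ to $0$, its virtual weight is $-2+O(1/N)$. It then falls at every step until $x_1=-1+O(1/N)$. This takes at most $N$ steps, during which $z$ and $x_2$ change by $O(1/N)$. The second weight is being dragged upward, so $z_2=x_2+1+O(1/N)$. After exchanging the two coordinates, the state is within $O(1/N)$ of

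$$
(y_1,z_1)=(-\xi,1-\xi),\qquad (y_2,z_2)=(-1,-2),\qquad \xi\in[b,2b]. \tag{15}
$$

We read $\xi$ from the actual weight. The error in (15) then comes only from the rounding rule and the avalanche, and does not inherit earlier tracking errors.

**Recovery.** Start the limit system from (15). It passes through three stages.

1. Initially $g=(-\frac12,-1)+O(b)$. The first weight rises to $0$ and waits. At times $2+O(b)$, $z_1$ reaches $2$ and $z_2$ reaches $0$.
2. Both weights are now dragged upward. Restarting the clock,
$$
y_{1,2}(t)=\pm\tfrac12e^{-t/2}-\tfrac12e^{-3t/2}+O(b).
$$
The component $g_1$ first vanishes at $t=\log3+O(b)$. At that time $y_1=3^{-3/2}+O(b)>0$, and $g_2$ has remained negative.
3. The first weight rests, so $\dot g_2=-g_2$ and $\dot g_1=-g_2/2>0$. Thus $g_2$ stays negative, and $g_1$ increases toward a positive limit. In bounded time $z_1$ decreases by $4$, and the system is in state (14).

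Throughout recovery and descent, $z_2$ increases, so the second weight cannot fall. The first cannot fall before it returns to $0$ from above. All durations and strict inequalities are uniform over the compact range $\xi\in[b,2b]$. For $N\ge N_0$, ECO therefore passes from (15) to (15), with the coordinates exchanged, indefinitely.

**Initialization.** Start with zero momentum at a grid point within $O(1/N)$ of $x^\star+(1,-\frac45)$. The limiting gradient there is $(\frac35,-\frac3{10})$. Both thresholds are reached at time $10/3$, which gives state (14).

The weights remain inside $(-2,2)^2$, so all rounding errors have norm at most $\delta$. At every step, some coordinate is at most $-b+O(1/N)$. Hence $\|x-x^\star\|\ge b/4$ and $\|\nabla f(x)\|\ge b/8$. In the original units, this is $\|g_t\|^2\ge cN^2L^2\delta^2$. ∎
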